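# Irreversible Simultaneous Firing and the Basin of the Chessboard in a Class of Excitatory Pulse-Coupled Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical pulse-coupled oscillators with excitatory coupling, refractory reset and a decreasing phase response curve that satisfies an explicit gap condition. For Peskin's model with $z$ neighbors, slope $\gamma<0$ and coupling $\varepsilon<1/z$, the condition is $(z-1)(1-z\varepsilon)(e^{|\gamma|}-1)<1$. We prove that on every finite regular network simultaneous firing is then irreversible: once two neighbors fire together, some pair of neighbors does so in every later unit of time. On periodic hypercubic lattices of even side this gives the exact basin of attraction of the chessboard, at finite coupling and in every dimension. The basin is exponentially small in the number of oscillators. In explicit ranges of parameters it is smaller than the basin of the synchronized state, and even than that of every other two-phase structure. In the weak-coupling limit the gap condition is sharp for irreversibility.

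## 1. Introduction

Populations of oscillators that interact through short pulses are used to describe pacemaker cells, neurons and stick-slip motion. With all-to-all coupling their long-time behavior can often be obtained for almost every initial condition, as in the theorem of Mirollo and Strogatz [1] for a class that contains Peskin's model [2]. That theorem relies on the fact that oscillators which have fired together never separate.

With short-range coupling this fact is lost, because the members of a synchronized group receive different pulses. Global results are known for constant driving [3]. For a decreasing phase response curve (PRC), simulations on periodic lattices produced a family of two-phase structures, classified by the number of synchronized neighbors of each site [4]. Díaz-Guilera, Arenas, Corral and Pérez [5] showed that these structures are linearly stable and left the analysis of their basins open. Both papers single out the chessboard as having the largest basin, and [4] reports that small fluctuations break the other structures in its favor.

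Later work on this problem concentrated on rings with inhibitory coupling [6,7]. Guardiola and Díaz-Guilera [7] estimated the basins by counting firing sequences. They left higher dimensions open, noting that almost all two-dimensional runs ended in a chessboard. Basin volumes have recently been obtained for rings of continuously coupled phase oscillators, using the winding number [8,9]; on the basin of synchrony for pulse coupling see also [10]. For the excitatory lattice there are two further difficulties. The order of firing is not conserved, and synchronized groups keep forming and breaking up.

The purpose of this work is to determine the basin of the chessboard in spite of these difficulties. We assume a gap condition on the PRC, which holds in an open region of parameters that includes arbitrarily weak coupling. Under this condition a weaker form of the all-to-all property survives: a synchronized group may break up, but synchronized groups can never all disappear. Hence the chessboard can only be reached by orbits in which no two neighbors ever fire together. We find exactly which orbits reach it and show that they are exponentially rare. We also find parameters for which the ranking of basins proposed in [4,5] is false. Those papers do not specify the parameters of the relevant runs, so it is the general rule that we refute.

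Section 2 describes the model and the gap condition. In Sect. 3 we prove irreversibility on regular networks. In Sect. 4 we obtain the basin of the chessboard and compare it with those of the other structures. Section 5 contains the conclusions and the questions that remain open.

## 2. The model

We place $N$ oscillators on the vertex set $V$ of a connected graph in which every site has $z\ge2$ neighbors. By a *lattice* we mean the nearest-neighbor graph on $(\mathbb Z/L\mathbb Z)^D$ with $L\geq4$ even, so that $z=2D$ and $N=L^D$.

The dynamics is that of [5]. Each phase grows at unit speed, and an oscillator fires when its phase reaches or exceeds 1. Its pulse changes the phase of each neighbor according to
$$\phi\longrightarrow h(\phi)=\phi+\Delta(\phi).$$
Simultaneous pulses act by iteration of $h$ and may cause further firings at the same instant. All oscillators that fire at a given instant end it with phase 0. This is the refractory rule. Throughout we assume
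$$\Delta\in C^1[0,1],\qquad \Delta>0,\qquad -1<-\kappa\le\Delta'<0,\qquad h^z(0)<1, \tag{1}$$
where $h^m$ is the $m$-th iterate and $\kappa=\max|\Delta'|$. Here $\Delta(0)$ is the response just after the reset. The last inequality is the condition for the chessboard to exist.

We extend $h$ to a $C^1$ function on $\mathbb R$ that is affine on each side of $[0,1]$, and put $\alpha=1-h^{-1}(1)$. A pulse received at a phase $\phi\ge1-\alpha$ causes a firing. Any other pulse advances the phase by more than $\alpha$. In particular $z\alpha<1$.

Initial conditions are taken in $[0,1)^V$. We write $|A|$ for the volume of a set $A$, which is its probability when the initial phases are independent and uniform.

Let $t_i^n$ be the time of the $n$-th firing of $i$, and $t_i=t_i^1$. An orbit *locks* with period $T$ if $t_i^n-nT$ has a limit $\theta_i$ for every $i$. Two oscillators are *synchronized* in the limit if $\theta_i\equiv\theta_j \pmod T$.

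A *two-phase structure* is given by a black and white coloring in which each site has exactly $s<z$ neighbors of its own color. The two colors fire in turn at intervals $\phi_s$, where $\phi_s\in(0,1)$ is the unique solution of
$$\phi_s+h^{z-s}(\phi_s)=1. \tag{2}$$
The chessboard is the case $s=0$, and the dominoes of [5] have $s=1$. The synchronized state, of period 1, corresponds to $s=z$. The basin of a structure is the set of initial conditions that lock to it, up to a shift of time.

We list all firings chronologically. Within one instant, each firing is listed after those whose pulses cause it. A *complete cycle* of $i$ is the closed interval between two consecutive firings of $i$. The interval $[0,t_i]$ is its *initial cycle*. The pulses *received* in a cycle $[t,\tau]$ are those sent by neighbors at times later than $t$ and listed before the firing that closes the cycle. A pulse is *interior* if its time lies in $(t,\tau)$. No cycle lasts longer than 1.

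Since $h(x+y)\le h(x)+y$ for $y\geq0$, an oscillator that starts at phase 0, is driven for a time $\lambda$ and receives $m$ pulses has a phase between $h^m(\lambda)$ and $\lambda+h^m(0)$. Define
$$T_-=1-h^z(0),\qquad T_*=1-h^{z-1}(0),\qquad T_+=h^{-z}(1).$$
Then $0<T_-<T_*$, and we have two bounds.

**(P1)** A complete cycle with at most $z$ pulses lasts at least $T_-$. With at most $z-1$ pulses it lasts at least $T_*$.

**(P2)** A cycle, complete or initial, with at least $z$ interior pulses lasts at most $T_+$.

The *gap condition* is
$$T_+<T_*. \tag{G}$$
It says that the loss of one pulse cannot be made up by a favorable timing of the others. It does not involve $N$.

As an example, take Peskin's model with $\gamma<0$ and voltage jumps $\varepsilon>0$. With $\mu=e^{|\gamma|}-1$, the phase at voltage $E$ is $\Phi(E)=|\gamma|^{-1}\ln(1+\mu E)$. Assumption (1) holds when $z\varepsilon<1$, and
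$$T_+=\Phi(1-z\varepsilon),\quad T_*=1-\Phi((z-1)\varepsilon),\quad \alpha=1-\Phi(1-\varepsilon),\quad 1-\kappa=\frac1{1+\mu\varepsilon}.$$
Condition (G) reads $[1+\mu(1-z\varepsilon)][1+\mu(z-1)\varepsilon]<1+\mu$, that is,
$$(z-1)(1-z\varepsilon)(e^{|\gamma|}-1)<1. \tag{3}$$
On the square lattice this holds for every $\varepsilon<1/4$ if $|\gamma|\le\ln(4/3)$. For any other $\gamma<0$ it holds on an interval of couplings ending at $1/4$.

We will also need the map that gives the next firing time. For a reset at $t$ and pulses at $\sigma_1\le\dots\le\sigma_m$, put
$$x_1=\sigma_1-t,\qquad x_{r+1}=h(x_r)+\sigma_{r+1}-\sigma_r,\qquad F(t;\sigma)=\sigma_m+1-h(x_m),$$
with $F=t+1$ if $m=0$. We regard $F$ as a continuous symmetric function of the $\sigma_r$. If there has been no new reset, the phase at a time $\tau\ge\sigma_m$ is $\tau+1-F$. For each ordering of the pulses,
$$\frac{\partial F}{\partial t}=\prod_r h'(x_r),\qquad \frac{\partial F}{\partial \sigma_r}=\bigl(1-h'(x_r)\bigr)\prod_{q>r}h'(x_q). \tag{4}$$
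These derivatives add up to 1, and for $m\le z$ they are bounded below by a constant $c_0>0$. Integrating along a segment, we see that any increment of $F$ is a convex combination of the increments of its arguments, with all weights at least $c_0$.

## 3. Irreversibility of simultaneous firing

We first follow the consequences of a single simultaneous firing. We then use the result to divide all orbits of a regular network into two classes.

### 3.1. Two neighboring oscillators

The first lemma shows that a missing pulse always produces a long cycle, even if other neighbors fire several times. Its first assertion is the analogue of a bound for constant driving in [3].

**Lemma 1.** *Every complete cycle lasts at least $T_-$. If it receives no pulse from one of the neighbors, it lasts at least $T_*$.*

*Proof.* We use induction on the position in the list of the firing that closes the cycle. Let $[t,\tau]$ be a complete cycle of $i$. If no neighbor contributes two pulses, both assertions follow from (P1).

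Otherwise some neighbor has a complete cycle inside $(t,\tau]$ which is closed earlier in the list. That cycle receives no pulse from $i$, so it lasts at least $T_*$ by induction. Hence $\tau-t\ge T_*>T_-$. ∎

In particular, firing times do not accumulate. The second lemma shows that a long cycle requires a simultaneous firing somewhere in the network.

**Lemma 2.** *Every cycle longer than $T_+$, complete or initial, is contained in an interval which is a cycle of two neighboring oscillators.*

*Proof.* Among the finitely many cycles that contain the given one, choose a longest, $J$, and let $i$ be its oscillator. By (P2), some neighbor $j$ of $i$ does not fire in the interior of $J$. Thus a cycle of $j$ contains $J$. By the choice of $J$, it equals $J$. ∎

**Theorem 1.** *Assume* (G). *If two neighbors fire together at time $t$, then some pair of neighbors fires together at a time in $[t+T_*,\,t+1]$.*

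*Proof.* Of the two oscillators, take the one whose next firing comes first in the list. Its cycle $[t,\tau]$ receives no pulse from the other, so $\tau-t\ge T_*>T_+$ by Lemma 1. By Lemma 2, two neighbors have a common cycle $[t',\tau']\supseteq[t,\tau]$. They fire together at $\tau'$, and $t+T_*\le\tau'\le t'+1\le t+1$. ∎

The new pair need not be the original one. Notice also that the PRC entered only through (P1) and (P2). Suppose that each pulse has an arbitrary height in an interval $[\delta_1,\delta_2]$, with
$$z\delta_2<1,\qquad (z-1)\delta_2<z\delta_1 .$$
Then the same proof applies with $T_-=1-z\delta_2$, $T_*=1-(z-1)\delta_2$ and $T_+=1-z\delta_1$. Fluctuations of the pulses within such an interval can never turn a structure with $s\geq1$ into the chessboard.

### 3.2. Regular networks

We say that *neighbors alternate* in an orbit if each edge can be labeled $ij$ so that $t_i^n<t_j^n<t_i^{n+1}$ for all $n\geq1$. Every complete cycle then receives exactly one pulse from each neighbor, and
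$$t_i^{n+1}=F\bigl(t_i^n;(\sigma_j)_{j\sim i}\bigr),\qquad 
\sigma_j=\begin{cases}t_j^{n+1}&\text{if } t_j<t_i,\\ t_j^{n}&\text{if } t_j>t_i.\end{cases} \tag{5}$$
We treat (5) as a recurrence for arbitrary real sequences, keeping the choice of cases fixed. The next lemma is a nonlinear form of a familiar averaging argument for perturbations of firing times (see e.g. [11]). It does not use (G).

**Lemma 3.** *The difference of two solutions of* (5) *converges exponentially to a constant independent of the site.*

*Proof.* Let $w_i^n$ be the difference, and let $M_n$ and $m_n$ be its maximum and minimum over $i$. By (4), $w_i^{n+1}$ is a convex combination, with weights at least $c_0$, of $w_i^n$ and of one value $w_j^n$ or $w_j^{n+1}$ for each neighbor $j$. Going through the sites in the order of their first firings gives $m_n\le w_i^{n+1}\le M_n$.

Suppose that $k\geq n$ and $w_j^k\le M_n-\eta$. Then $w_j^{k+1}\le M_n-c_0\eta$, and $w_i^{k+1}\le M_n-c_0^2\eta$ for every neighbor $i$ of $j$. Starting from a site where $m_n$ is attained, we find
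$$M_{n+R}-m_{n+R}\le(1-c_0^{2R})(M_n-m_n),$$
where $R$ is the diameter of the graph. ∎

Let $U$ be the set of initial conditions for which no two neighbors ever fire together.

**Theorem 2.** *Assume* (G).

(a) *For an initial condition in $U$, neighbors alternate and every cycle lasts at most $T_+$. The orbit locks exponentially fast.*

(b) *If an orbit starting outside $U$ locks, then its period is at least $T_*$ and every oscillator is synchronized with a neighbor in the limit.*

(c) *$|U|\le(1-\alpha^2)^{N/4}$.*

*Thus the locked patterns in which even one oscillator has no synchronized neighbor attract, all together, an exponentially small volume.*

*Proof.* (a) By Lemma 2, no cycle is longer than $T_+$. By Lemma 1 and (G), every complete cycle receives a pulse from each neighbor. These pulses are interior, because neighbors never fire together. Hence neighbors alternate.

Apply Lemma 3 to the solutions $(t_i^{n+1})$ and $(t_i^n)$. The cycle lengths converge exponentially to a common value $T$, so $t_i^n-nT$ converges exponentially.

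(b) By Theorem 1 and its proof, cycles of length at least $T_*$ occur at arbitrarily late times. Thus $T\ge T_*$. If some oscillator had no synchronized neighbor in the limit, its late cycles would contain $z$ interior pulses. Then (P2) would give $T\le T_+$, contrary to (G).

(c) If two neighbors both start in $[1-\alpha,1)$, their first firings are simultaneous. A maximal matching has at least $zN/(4z-2)>N/4$ edges. On these edges the event just described occurs independently, with probability $\alpha^2$. ∎

## 4. Basins of attraction of the periodic structures

From now on the graph is a lattice. We treat the chessboard in detail and then compare it with the other structures.

### 4.1. The basin of the chessboard

Consider three conditions on the beginning of an orbit.

(i) Neighbors have different first firing times.

(ii) The second firing of each oscillator is strictly later than the first firings of all its neighbors.

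(iii) There are integers $\ell_i$ such that $\ell_j=\ell_i+1$ whenever $i\sim j$ and $t_i<t_j$.

Given (i), condition (iii) says that around every closed path the first firing time rises as often as it falls. In other words, there are no vortices and no winding around the torus. Classes of orderings with prescribed circulations are studied in [12]. Since all $t_i\leq1$, the three conditions are decided by time 1.

**Theorem 3.** *Every orbit satisfying* (i)–(iii) *converges exponentially to the chessboard. Under* (G) *no other orbit converges to it.*

*Proof.* We begin with necessity. An orbit that converges to the chessboard starts in $U$, by Theorem 2(b). Its neighbors therefore alternate, which gives (i) and (ii). If $i\sim j$ and $t_i<t_j$, alternation gives $0\le\theta_j-\theta_i\le2\phi_0$. Since $\theta_j-\theta_i\equiv\phi_0\pmod{2\phi_0}$, this difference equals $\phi_0$. Thus (iii) holds with $\ell_i=(\theta_i-\theta_o)/\phi_0$, for any fixed site $o$.

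For sufficiency, denote the successive firing times of $i$ by $u_i(k)$, with $k=\ell_i,\ell_i+2,\dots$. Call the firing $(i,k)$ *proper* if $u_i(k)>u_j(k-1)$ for every neighbor $j$ for which $u_j(k-1)$ is defined. First firings are proper by (i) and (iii). We claim that all firings are proper.

Suppose that $(i,k)$ is the first improper firing in the list, and put $t=u_i(k-2)$ and $\tau=u_i(k)$. Some neighbor $j$ has $u_j(k-1)\ge\tau$. By (ii), this is not the first firing of $j$. Hence $t'=u_j(k-3)$ is defined, and $t'<t$ because $(i,k-2)$ is proper.

Consider a pulse received by $i$ in the cycle $[t,\tau]$, sent by a firing $(l,k')$. The index $k'$ has the parity of $k-1$. We cannot have $k'\le k-3$, since $u_l(k-3)<t$. We cannot have $k'\ge k+1$ either, since $(l,k+1)$ would then be listed before $(i,k)$, would be proper, and so would occur after $\tau$. Therefore $k'=k-1$. Write $\sigma_l=u_l(k-1)$.

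Now translate by the lattice vector $j-i$. The site $l'=l+j-i$ is a neighbor of both $j$ and $l$. The time $\sigma'_l=u_{l'}(k-2)$ is defined, because $\ell_{l'}\le\ell_j+1\le k-2$. Since $(l,k-1)$ is proper, $\sigma_l'<\sigma_l\le\tau$. So $(l',k-2)$ is also proper, and $\sigma'_l>t'$.

Thus $j$ was reset earlier than $i$, and each pulse received by $i$ has a distinct, earlier counterpart sent to $j$ after that reset. Let $\delta>0$ be the smallest of $t-t'$ and the differences $\sigma_l-\sigma_l'$. Since $u_j(k-1)\geq\tau$, the oscillator $j$ does not fire in $(t',\tau-\delta]$. Additional pulses can only raise its phase. Its phase at $\tau-\delta$ is therefore at least
$$\tau-\delta+1-F(t';\sigma')\ \ge\ \tau+1-F(t;\sigma)\ \ge\ 1 .$$
The first inequality follows from (4), and the second holds because $i$ fires at $\tau$. This contradiction proves the claim.

Consequently neighbors alternate and (5) holds. By (2), the chessboard sequence $(\ell_i+2n)\phi_0$ solves the same recurrence. Lemma 3 completes the proof. ∎

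We next estimate the volume of this basin, which we call $B$. Let $p$ be the fraction of the $N!$ orderings of the sites that satisfy (iii). It depends only on the lattice.

**Theorem 4.** *Under* (G),
$$p\,T_-^{N}\ \le\ |B|\ \le\ p\,\bigl[T_+(1-\kappa)^{-z/2}\bigr]^{N}. \tag{6}$$
*Moreover $p\ge2^{-N}$, and $p\le(2/3)^{N/4}$ if $D\ge2$.*

*Proof.* On the set where (i) and (ii) hold,
$$t_i=F\bigl(-\phi_i;(t_j)_{j\sim i,\ t_j<t_i}\bigr). \tag{7}$$
By (4), these equations determine the initial phases from the first firing times. For each ordering of the times, the map from times to phases is Lipschitz and triangular. Its Jacobian has modulus $\prod 1/h'$, with one factor for each of the $zN/2$ edges. Hence any measurable set $A$ on which (i) and (ii) hold, and its image $t(A)$, satisfy
$$|t(A)|\le|A|\le(1-\kappa)^{-zN/2}|t(A)|. \tag{8}$$
By Theorems 2(a) and 3, $t(B)$ lies in the part of $(0,T_+]^V$ where (i) and (iii) hold. This part has volume $pT_+^N$, which gives the upper bound.

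Conversely, prescribe times in $(0,T_-)^V$ that satisfy (i) and (iii). The right side of (7) is at least $T_-$ for $\phi_i=0$, and is less than $t_i$ for $\phi_i=1$. So (7) has a solution $\phi_i\in(0,1)$. In the resulting orbit no oscillator fires twice before time $T_-$, by Lemma 1. Induction along the prescribed ordering shows that the first firing times are the prescribed ones, and (ii) follows. Theorem 3 and (8) give the lower bound.

The orderings that put all white sites before all black sites satisfy (iii), so $p\ge\binom{N}{N/2}^{-1}\ge2^{-N}$. If $D\ge2$, the lattice contains $N/4$ disjoint unit squares. Their orderings are independent, and 16 of the 24 orderings of a square have two rises and two falls. ∎

### 4.2. Weak coupling

Let $\Delta=\varepsilon Z$, where $Z\in C^1[0,1]$ is fixed, $Z>0$ and $Z'<0$. Then
$$T_*-T_+=\varepsilon\,[\,zZ(1)-(z-1)Z(0)\,]+O(\varepsilon^2).$$
So (G) holds for small $\varepsilon$ when $Z(0)/Z(1)<z/(z-1)$. In that case (6) shows that $|B|\to p$ as $\varepsilon\to0$ on a fixed lattice, whatever the shape of $Z$. On a ring, $p$ is the count of firing sequences proposed in [7] for the inhibitory model.

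The bound of Theorem 2(c) degenerates as $\varepsilon\to0$. We now show that for $D\geq2$ the conclusion is nevertheless uniform in $\varepsilon$, and that the ratio $z/(z-1)$ cannot be improved in Theorems 1 and 3.

**Theorem 5.**

(a) *Let $D\ge2$ and $Z(0)/Z(1)<z/(z-1)$. There are $c,\varepsilon_0>0$, depending only on $Z$ and $D$, such that $|U|\le e^{-cN}$ for all even $L\geq4$ and all $\varepsilon\le\varepsilon_0$.*

(b) *Let $D\geq1$ and $Z(0)/Z(1)>z/(z-1)$. For all small $\varepsilon$ there is a nonempty open set of initial conditions for which neighbors fire together exactly once and the orbit converges to the chessboard.*

*Proof.* (a) Put $\omega=Z(0)-Z(1)$ and $\beta=\omega/(2z-2)$. Choose $\eta\in(0,1)$ so that $Z$ varies by at most $\beta$ on intervals of length $(z+2)\eta$. Fix an edge $ij$. Let $l$ run over the other neighbors of $i$, and $m$ over the other neighbors of $j$. We claim that, for small $\varepsilon$, no orbit in $U$ has
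$$0<t_l<t_i<t_j<t_m<\eta\qquad\text{for all } l,m. \tag{9}$$

Suppose that one does. By alternation, $t_l^n<t_i^n<t_j^n<t_m^n$ for every $n$. Each complete cycle has length $1-\varepsilon\sum Z(x)$, where $x$ runs over the phases at which its $z$ pulses arrive. Two such lengths differ by at most $z\varepsilon\omega$. During the first $n_0=\lceil\eta/(\varepsilon\omega)\rceil$ complete cycles, the differences between the $n$-th firing times of these sites therefore stay below $(z+1)\eta+O(\varepsilon)$.

In these cycles the pulses of the sites $l$ reach $i$ at phases within $(z+2)\eta$ of 1. The pulses of the sites $m$ reach $j$ at phases within $(z+2)\eta$ of 0. So in each cycle the difference $t_j^n-t_i^n$ changes by at most
$$\varepsilon\bigl[Z(0)+(z-1)(Z(1)+\beta)\bigr]-\varepsilon\bigl[Z(1)+(z-1)(Z(0)-\beta)\bigr]=-(z-3)\varepsilon\omega\le-\varepsilon\omega .$$
After $n_0$ cycles it is negative. This contradicts alternation and proves the claim.

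For independent uniform times in $(0,1)$, the event (9) has probability at least $q=\eta^{2z}/(2z)!$. We can choose at least $c_DN$ edges whose sets of $2z$ sites are disjoint, with $c_D>0$ depending only on $D$. By (8),
$$|U|\le(1-\kappa)^{-zN/2}(1-q)^{c_DN}.$$
Since $\kappa=O(\varepsilon)$, the assertion follows.

(b) Choose $\eta\in(0,1/4)$ with $(z-1)[Z(\eta)-Z(1-\eta)]>Z(1)$. Color the lattice as a chessboard, and take a white site $i$ and a black neighbor $j$. Start $i$ and $j$ in $(1-\alpha,1)$, the other white sites within $\varepsilon$ of $\eta$, and the other black sites within $\varepsilon$ of $1-\eta$. Then $i$ and $j$ fire together at a time $O(\varepsilon)$. We take the state just after this event as a new initial condition.

The other black sites fire at time $\eta+O(\varepsilon)$, and the other white sites at $1-\eta+O(\varepsilon)$. Next $i$ fires, at time $1-(z-1)\varepsilon Z(\eta)+O(\varepsilon^2)$. After its pulse the phase of $j$ is
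$$1-(z-1)\varepsilon\,[Z(\eta)-Z(1-\eta)]+\varepsilon Z(1)+O(\varepsilon^2)<1 .$$
Thus $j$ fires strictly later, and by time 1. No second firing occurs before time $1+\eta+O(\varepsilon)$.

So (i) and (ii) hold. Condition (iii) holds with $\ell=1$ on white sites, $\ell_j=2$, and $\ell=0$ on the other black sites. The sufficiency part of Theorem 3, which does not use (G), shows that neighbors alternate from then on and that the orbit converges to the chessboard. ∎

### 4.3. Comparison with other structures

Since we have an upper bound for the whole basin of the chessboard, it is enough to exhibit parts of the other basins. Let $\mathcal T$ be the number of spanning trees of the lattice.

**Lemma 4.** *The basin of a two-phase structure with $s$ synchronized neighbors has volume at least $\min(\alpha,\phi_s)^N$. The basin $B_{\rm sync}$ of the synchronized state has volume at least $\alpha^N$, and also*
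$$|B_{\rm sync}|\ge N(1-z\alpha)\,\alpha^{N-1}\,\mathcal T. \tag{10}$$

*Proof.* Put $r=\min(\alpha,\phi_s)$. Start the white sites in $[1-r,1)$ and the black sites in $[\phi_s-r,\phi_s)$. Call a connected set of sites of one color a *cluster* if it is maximal. Consider the disjoint time windows $W_k=(k\phi_s,k\phi_s+r]$. The white sites are due to fire in $W_0$, and the black sites behave as if they had been reset in $W_{-1}$.

By (2) and (4), a site that is reset in $W_{k-2}$ and receives $z-s$ pulses in $W_{k-1}$ is due to fire at a time $F\in W_k$. When the first member of a cluster fires, the others have phases above $1-r\ge1-\alpha$, so the whole cluster fires. By induction, each white cluster fires once in each even window, and each black cluster once in each odd window.

Let $k\phi_s+w_C(k)$ be the firing time of a cluster $C$ in $W_k$. For $k\geq2$ it is the minimum of $F$ over the sites of $C$. Hence $w_C(k)$ is a minimum of convex combinations of deviations from the two preceding windows. Let $[m,M]$ be the range of the deviations in two consecutive windows. All later deviations then lie in $[m,M]$.

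Moreover, $w_C(k)\le M-c_0\eta$ whenever $w_C(k-2)\le M-\eta$, or $w_{C'}(k-1)\le M-\eta$ for a cluster $C'$ adjacent to $C$. As in Lemma 3, the range shrinks geometrically. So the orbit converges to the structure.

All initial conditions in $[1-\alpha,1)^V$ synchronize at the first firing, which gives the bound $\alpha^N$. For (10) we use the burning argument of sandpile theory [13]. Fix a root $o$. A *parking function* assigns integers $m_i\ge0$ to the sites $i\ne o$ so that every nonempty $A\subseteq V\setminus\{o\}$ contains a site $i$ with more than $m_i$ neighbors outside $A$. In particular $m_i<z$. There are exactly $\mathcal T$ parking functions [14].

For each root and each parking function, take the initial conditions
$$z\alpha\le\phi_o<1,\qquad m_i\alpha<\phi_o-\phi_i<(m_i+1)\alpha\quad(i\neq o).$$
These sets are disjoint, and each has volume $(1-z\alpha)\alpha^{N-1}$. The root fires first. Suppose that the set $A$ of sites that do not fire with it is nonempty. Then some $i\in A$ receives at least $m_i+1$ pulses, starting from a phase above $1-(m_i+1)\alpha$. It therefore fires, a contradiction. ∎

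**Theorem 6.** *Assume* (G).

(a) *If $T_+(1-\kappa)^{-z/2}<\min(\alpha,T_*/2)$, then on every lattice the chessboard has a smaller basin than the synchronized state and than every two-phase structure with $s\ge1$.*

(b) *If $D=2$ and $T_+\le4.06\,\alpha(1-\kappa)^2$, then $|B_{\rm sync}|\ge e^{cN}|B|$ for some $c>0$ and all large even $L$.*

*Proof.* (a) For $s\ge1$, Eq. (2) gives $1\le2\phi_s+h^{z-s}(0)$, so $\phi_s\ge T_*/2$. Now compare Lemma 4 with (6), using $p\le1$.

(b) We need a better bound on $p$. Given times in $(0,1)^V$ that satisfy (i) and (iii), put
$$y_i=t_i-t_o-\tfrac12(\ell_i-\ell_o).$$
Then $y_o=0$, and $|y_i-y_j|<1/2$ on every edge. The map $t\mapsto(t_o,y)$ preserves volume on each ordering. It is injective, because the parity of $\ell_i-\ell_o$ is fixed by the color of $i$, so that $(t_o,y)$ determines each $t_i$ modulo 1. Thus $p$ is at most the volume of the set of all $y$ with these two properties.

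Taking differences along the $2N$ edges maps this set into a central $(N-1)$-dimensional section of the unit cube in $\mathbb R^{2N}$. By the matrix-tree theorem, this map multiplies volumes by $\sqrt{\mathcal T}$. Ball [15] proved that a central $k$-dimensional section of $[-\frac12,\frac12]^n$ has volume at most $(n/k)^{k/2}$. Therefore
$$p\le\sqrt e\;2^{(N-1)/2}\,\mathcal T^{-1/2}.$$
For the periodic square lattice, $\mathcal T^{1/N}\to\rho=e^{4\mathsf G/\pi}=3.2099\ldots$, where $\mathsf G$ is Catalan's constant [16]. From (6) and (10) we obtain
$$\liminf_{L\to\infty}\left(\frac{|B_{\rm sync}|}{|B|}\right)^{1/N}\ge\frac{\rho^{3/2}}{\sqrt2}\cdot\frac{\alpha(1-\kappa)^2}{T_+}>1,$$
since $\rho^{3/2}/\sqrt2=4.066\ldots$ ∎

Let us return to Peskin's model on the square lattice. As $\gamma\to0^-$ we have $\alpha\to\varepsilon$, $T_+\to1-4\varepsilon$, $T_*\to1-3\varepsilon$ and $\kappa\to0$.

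Part (b) therefore applies for each $\varepsilon\in[1/8,1/4)$ when $|\gamma|$ is small enough. This is half of the range of couplings in which the chessboard exists. It also applies at moderate slopes: for $\gamma=-1/2$ and $\varepsilon=1/5$, condition (3) holds, $T_+<0.25$ and $4.06\,\alpha(1-\kappa)^2>0.5$.

Part (a) applies for each $\varepsilon\in(1/5,1/4)$ when $|\gamma|$ is small enough. There the chessboard has the smallest basin of all the two-phase structures, for every even $L\geq4$.

## 5. Conclusions

We have analyzed the global dynamics of excitatory pulse-coupled oscillators with refractory reset and a decreasing PRC satisfying the gap condition (G). Although such a PRC pushes neighboring phases apart, a regular network never gets rid of simultaneous firings once one has occurred. The same is true when the pulse heights fluctuate within the limits given in Sect. 3.1.

On periodic lattices of even side, this principle solves the basin problem of [5] for the chessboard throughout the region (G). Whether an orbit converges to the chessboard is decided within one intrinsic period, and the probability that it does is exponentially small in the number of oscillators. In the ranges of Theorem 6 the chessboard does not have the largest basin, and it can have the smallest among the two-phase structures.

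We have not determined the fate of the typical orbit. Theorem 2 shows that it either never locks or locks with every oscillator synchronized with a neighbor. Theorem 1 guarantees that at least one pair keeps firing together, but not a positive density of such pairs. The ranking of the basins at weak coupling is also not settled here, nor is their size when (G) fails or the coupling is inhibitory. Theorem 5(b) shows that a different mechanism would be needed for weak coupling beyond the ratio $z/(z-1)$.
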